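# Delayed echoes limit decorrelation in networks of integrate-and-fire neurons

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cortical neurons share much of their input, yet their spikes are only weakly correlated. The standard explanation is the asynchronous balanced state, in which feedback through $K$ synapses of strength $1/\sqrt K$ makes mean covariances vanish as the number $N$ of neurons grows. Linearised theories of particular networks indicate that delays interfere with this mechanism. Here we prove two obstructions for the full dynamics of leaky integrate-and-fire neurons with private white noise, exponential synaptic currents, subtractive reset and refractoriness.

The first holds for any wiring with bounded weights, Dale's law and a positive minimal delay. If rates are moderate and potentials mostly stay within a fixed distance of threshold, the spike count variance of every group of neurons is at least a constant times the input it shares through its fastest synapses. Covariances of order $1/N$ then force these synapses to scale as $1/K$.

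The second concerns random networks of finitely many populations with a common delay, $K\ge N^\alpha$, and an invertible mean coupling matrix. Asynchronous activity at rates strictly between silence and saturation cannot outlast $\lceil1/\alpha\rceil$ delays and one refractory period. If the balance equations exclude silent and saturated populations, the mean stationary covariance in short counting windows stays bounded away from zero.

## 1 Introduction

Nearby cortical neurons have many presynaptic partners in common, but their spike counts are weakly correlated [1]. In the theory of the balanced state, each neuron receives $K$ inputs of strength $J\propto1/\sqrt K$, and large excitatory and inhibitory currents cancel [2]. Feedback also cancels shared fluctuations, leaving a mean covariance of order $1/N$ even when $K\propto N$ [3, 4]. Exceptions have been traced to an effectively feed-forward structure of the connectivity [5]. The large-$N$ theories in [2, 3, 5] treat binary neurons that interact without delay.

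Helias, Tetzlaff and Diesmann [6] computed covariances in a linearised spiking network with delays and isolated the echo that each spike evokes. They observed that under the scaling $J\propto1/\sqrt N$ their theory eventually crosses a Hopf bifurcation, and they proposed $J\propto1/N$ instead. This raises the question whether the failure belongs to one network and its linearisation, or to the asynchronous balanced state itself. Further cell types, tuned wiring, or a self-adjusted working point of low gain might conceivably restore asynchrony.

Delay-induced instabilities are known from linear analyses of mean-field equations [7–9], and limits on rescaling networks have been derived within linear response theory [10]. Simulations of dense networks show collective fluctuations that persist at large $N$ [11]. The closest rigorous results concern the delayed Fokker–Planck equation of a single population [12, 13], and the balanced limit of an all-to-all network without delay [14]. We know of no earlier lower bound on covariances for the spiking network itself, with strong synapses on a fixed graph.

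Here we show that the echo supplies such bounds. The first echo of a neuron's noise arrives before any feedback can correct it. This limits decorrelation for any wiring obeying Dale's law, as long as rates and potentials stay in a normal range. In random networks of polynomial in-degree with invertible mean coupling, each further echo is larger by a factor of order $\sqrt K$, until the population activity can no longer be deterministic. Neither proof assumes a mean-field limit or knowledge of the stationary state.

## 2 Results

We consider $N$ neurons and measure time in units of the membrane time constant. Let $n_i(s,t]$ be the number of spikes of neuron $i$ in $(s,t]$. The potentials and currents are

$$
V_i(t)=\mu_i(t)+\int_{-\infty}^t e^{-(t-s)}\big[I_i(s)\,ds+\sigma\,dB_i(s)-(\theta-V_r)\,dn_i(s)\big],\tag{1}
$$

$$
I_i(t)=\sum_jJ_{ij}\,x_j(t-d_{ij}),\qquad x_j(t)=\frac1{\tau_s}\int_{-\infty}^te^{-(t-s)/\tau_s}\,dn_j(s).\tag{2}
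$$

The drives $\mu_i$ are deterministic and continuous. The $B_i$ are independent Brownian motions with respect to the history $\mathcal F_t$. A neuron fires at the first time, at least $\tau_r$ after its previous spike, at which its potential before reset is at least $\theta$. The parameters $\sigma,\tau_s,\tau_r>0$ and $V_r<\theta$ are fixed, and all delays satisfy $d_{ij}\ge d>0$.

This is the model of [6] with two changes. The external noise is white, and a spike lowers the potential by $\theta-V_r$ without clamping it during the refractory period.

A *state* is any solution for $t\ge0$. The earlier spikes may be an arbitrary random initial condition with gaps of at least $\tau_r$. A *stationary state* solves the equations at all times and has a shift-invariant law. Constants $c,C>0$ may change from line to line and never depend on $N$.

The first result needs no randomness in the wiring. Fix $0<\delta\le\min(d,\tau_r)$, and collect the fastest synapses in the matrix

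$$F_{ij}=J_{ij}\,\mathbf 1\{d_{ij}\le d+\delta/4\}.$$

For a common delay, $F=J$. The entry $(FF^T)_{il}$ measures the input that neurons $i$ and $l$ share through these synapses.

**Theorem 1.** *Suppose that $|J_{ij}|\le J_{\max}$ and that each column of $J$ has a single sign (Dale's law). Consider a state in which, for some $A>0$, all $i$ and all $t\in[0,2d]$,*

$$
\mathbb P\big(n_i(t-\tau_r,t+\delta]>0\big)\le\tfrac18,\qquad \mathbb P\big(V_i(t)<\theta-A\big)\le\tfrac18.\tag{3}
$$

*Let $\mathbf C$ be the covariance matrix of the spike counts in a window of length $T\ge\delta$ ending at $d+\delta$. Then for every vector $\lambda$ with nonnegative entries,*

$$
\lambda^T\mathbf C\,\lambda\ \ge\ c\,\lambda^T(\mathbf 1+FF^T)\,\lambda,\tag{4}
$$

*where $c>0$ depends only on $d,\delta,A,\sigma,\tau_s,\tau_r$ and $J_{\max}$.*

For a stationary rate $r_i$, the first condition in (3) holds if $r_i(\tau_r+\delta)\le1/8$. The values $23.6$ Hz and $\tau_r=2$ ms used in [6] satisfy it.

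Take all $\lambda_i=1$ and put $\Lambda=N^{-1}\sum_{ij}|F_{ij}|$. Dale's law and the Cauchy–Schwarz inequality turn (4) into

$$
\frac1{N^2}\sum_{i\ne l}\mathbf C_{il}\ \ge\ \frac{c\Lambda^2-(1+T/\tau_r)^2}{N}.\tag{5}
$$

With $K$ fast inputs of strength $J$ per neuron, $\Lambda=KJ$. Under (3), a mean covariance of order $1/N$ therefore requires $J=O(1/K)$, which is the scaling proposed in [6]. For $J\propto1/\sqrt K$ and large $K$, the mean covariance is at least of order $K/N$. In dense networks no tuning of the wiring can make it vanish while maintaining (3).

For sparse networks, (5) leaves room for asynchrony. To close this gap, and to dispense with (3), we follow the later echoes. Let there be a fixed number of populations $a$, of sizes $N_a\ge cN$, and a common delay $d$. Write $L=\sqrt K$, with $K\le N$. For $i\in a$ and $j\in b$ assume

$$
J_{ij}=\frac{L\,w_{ab}}{N_b}+\tilde J_{ij},\qquad \|\tilde J\|_{\rm op}\le C,\qquad \sum_l|J_{il}|+\sum_l|J_{lj}|\le CL,\qquad |\mu_i-\mu_a|\le C.\tag{6}
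$$

The mean coupling matrix $w$ is fixed. The population drives $\mu_a(t)$ may depend on $N$ in any way.

For $K\ge N^\alpha$, the conditions on $J$ hold with probability tending to one for the usual random graphs with weights of order $1/\sqrt K$. This covers independent connections and fixed in-degrees (Appendix E). The results below apply to each sequence of graphs satisfying (6), without averaging over graphs.

A bar denotes an average over a population. We call a sequence of states *asynchronous* on an interval if there are deterministic continuous rates $r_a$ such that, for all $s<t$ in the interval,

$$
\bar n_a(s,t]\ \longrightarrow\ \int_s^tr_a(t')\,dt'\quad\text{in probability as }N\to\infty.\tag{7}
$$

Beyond convergence of the means, this asks only that the mean pairwise covariances tend to zero, however slowly. A population is *active* if $0<r_a(t)<1/\tau_r$ throughout the interval.

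**Theorem 2.** *Assume (6).*

*(i) Let $K\ge N^\alpha$ with $0<\alpha\le1$, let $\det w\ne0$, and let $T>\lceil1/\alpha\rceil d$. No sequence of states is asynchronous on $[-\tau_r,T]$ with all populations active.*

*(ii) Let $K\ge pN$ with $p>0$, and let $T>d$. For arbitrary $w$, no sequence of states is asynchronous on $[-\tau_r,T]$ with an active population $a$ for which $w_{aa}\ne0$.*

The proof adds a current much smaller than $N^{-1/2}$ for the duration of one delay. This barely changes the law of the network. We show that its echo nevertheless grows by a factor of order $L$ per delay, until it exceeds the fluctuations that (7) permits.

Two estimates make this rigorous. Lemma 2 shows that a population of threshold units responds to every waveform of controlled variation, even one that changes sign. Lemma 4 shows that the disorder $\tilde J$ cannot cancel this response.

The number of delays in (i) is the number that the noise needs to become macroscopic.

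**Proposition 3.** *Under (6), for fixed $k\ge0$ and $0<t\le(k+1)d$, every state satisfies*

$$\operatorname{Var}(\bar n_a(0,t]\mid\mathcal F_0)\le CK^k/N.$$

For $K=N^\alpha$ this bound tends to zero for all $t\le\lceil1/\alpha\rceil d$.

We now take constant drives $\mu_i=L\nu_a+O(1)$. A vector $r$ with entries in $[0,1/\tau_r]$ solves the *balance equations* if

$$
(\nu+wr)_a>0\ \Rightarrow\ r_a=1/\tau_r,\qquad(\nu+wr)_a<0\ \Rightarrow\ r_a=0.\tag{8}
$$

Define the mean pairwise covariance

$$c_a(T)=N_a^{-2}\sum_{i\ne l\in a}\operatorname{Cov}\big(n_i(0,T],\,n_l(0,T]\big).$$

**Corollary 4.** *Assume (6), with these drives, and one of the following:*

*(i) $K\ge N^\alpha$, $\det w\ne0$, and every solution of (8) has all entries in $(0,1/\tau_r)$;*

*(ii) $K\ge pN$, and every solution of (8) has an entry $r_a\in(0,1/\tau_r)$ with $w_{aa}\ne0$.*

*Then for every sequence of stationary states there is $T_0>0$ such that*

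$$
\liminf_{N\to\infty}\sum_ac_a(T)>0\qquad\text{for all }0<T<T_0.
$$

Appendix E checks the hypotheses for three standard architectures.

1. **One inhibitory population** [7], with $K\ge N^\alpha$, $w<0$ and $0<\nu<|w|/\tau_r$.

2. **The excitatory–inhibitory network** of [2], with $K\ge N^\alpha$, sufficiently small positive $\nu$, and positive couplings satisfying
$$
w=\begin{pmatrix}w_{ee}&-w_{ei}\\w_{ie}&-w_{ii}\end{pmatrix},\qquad\frac{\nu_e}{\nu_i}>\frac{w_{ei}}{w_{ii}}>\frac{w_{ee}}{w_{ie}},\qquad w_{ei}>w_{ee}.
$$

3. **The homogeneous network** of [6], with $K\propto N$. Both rows of $w$ equal $w_0(1,-\gamma g)$, with $w_0>0$ and $\gamma g>1$, and $0<\nu_e=\nu_i<w_0(\gamma g-1)/\tau_r$.

In the third case, the loss of asynchrony predicted by the linear theory of [6] thus holds for every sequence of stationary states of (1)–(2).

## 3 Discussion

For the networks treated here, the cancellation of shared input found in theories without delay does not survive a fixed positive delay. Under the conditions of Theorem 1, feedback can suppress the contribution of shared fast input by at most a constant factor. Under those of Theorem 2, sparseness does not help either: it only increases the number of echoes before asynchrony is lost. That delay limits the suppression of noise by feedback is familiar from other fields [15]. Here the limit changes the order of the covariance in $N$.

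These results are compatible with weak correlations in a finite circuit. Our constants degenerate as $d\to0$, and they do not determine the network size at which the effect becomes visible. The right side of (4) also does not grow with $T$, so the strong suppression of slow fluctuations described in [4] remains possible. Corollary 4 establishes macroscopic fluctuations, but does not decide whether they are periodic or irregular, as in the simulations of [11].

Theorem 2 leaves open in-degrees $K=N^{o(1)}$, including the limit $N\to\infty$ at fixed $K$, and sparse networks with singular $w$. Its proof uses that the potential keeps integrating during the refractory period. Neither theorem covers conductance-based synapses or delays that accumulate at zero.

Three ideas in the proofs come from probability theory. Bounding fluctuations from below through a perturbation that is small in total variation is Chatterjee's method [16]. The coupling of two networks is of the type used in disagreement percolation [17]. The pathwise comparison in Lemma 2 adapts Loynes' uniqueness argument for barriers [18], and can be read as a stability estimate for the inverse first-passage problem [19] in a heterogeneous population.

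## Appendix A. Response of a threshold unit

The currents on $(t,t+d]$ are determined by $\mathcal F_t$. Given $\mathcal F_t$, the neurons therefore evolve independently on this interval.

We first study one neuron with given past and given current, on a window $[0,\delta]$ with $\delta\le\min(d,\tau_r)$. It fires at most once in $(0,\delta]$. Until then,

$$V(t)=v_0(t)+\sigma\int_0^te^{-(t-s)}\,dB(s),$$

with $v_0$ deterministic and continuous. In this appendix $V$ denotes this expression on the whole window.

An additional current $u$ adds $U(t)=\int_0^te^{-(t-s)}u(s)\,ds$ to the potential. Let $t_0\ge0$ be the first time at which the neuron is not refractory. Its spike time and the corresponding distribution function are

$$S^u=\inf\{t\in[t_0,\delta]:V(t)+U(t)\ge\theta\},\qquad P^u(t)=\mathbb P(S^u\le t),$$

with $\inf\emptyset=\infty$. We write $\|u\|$ for the $L^2$ norm, and $\|u\|_{BV}$ for the supremum norm plus the total variation.

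By the Cameron–Martin formula, adding $u$ is equivalent to reweighting the noise by

$$\rho_u=\exp\Big(\sigma^{-1}\!\int u\,dB-\|u\|^2/2\sigma^2\Big).$$

Taylor expansion of a shifted Gaussian density in $L^1$ gives

$$
\mathbb E|\rho_u-1|\le\frac{\|u\|}\sigma,\qquad\mathbb E\Big|\rho_u-1-\frac1\sigma\int u\,dB\Big|\le\frac{\|u\|^2}{\sigma^2}.\tag{A1}
$$

Hence there are functions $\Gamma_t$, independent of $u$, with

$$
|P^u(t)-P^0(t)-\langle\Gamma_t,u\rangle|\le\|u\|^2/\sigma^2,\qquad\|\Gamma_t\|\le1/\sigma.\tag{A2}
$$

Let $Q$ be a closed interval whose concentric triple $Q^*$ lies in $[0,\delta]$. The neuron is *$(Q,A)$-ready* if it has no spike in $(-\tau_r,\delta]$ and $\max_QV\ge\theta-A$. Define the events of a narrow miss and a narrow crossing:

$$
\begin{aligned}
E_+&=\{t_0=0,\ V<\theta\text{ on }[0,\delta],\ \max\nolimits_{Q^*}V\ge\theta-\varepsilon\},\\
E_-&=\{t_0=0,\ V<\theta\text{ outside }Q^*,\ \theta\le\max\nolimits_{Q^*}V<\theta+\varepsilon\}.
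\end{aligned}
$$

**Lemma 1.** *For every $\beta>0$ there is $c=c(|Q|,A,\beta,\sigma)>0$ such that*

$$\mathbb P(E_\pm)\ge c\,\varepsilon\,\big(\mathbb P(\text{ready})-\beta\big)\qquad\text{for }0<\varepsilon\le1.$$

*Proof.* We may assume $t_0=0$. Let $f$ equal $1$ on $Q$, vanish outside $Q^*$, and interpolate linearly between. Put $e=(f'+f)/\sigma$ and $\xi=\|e\|^{-2}\int e\,dB$. Then $V=V^\perp+\xi f$, where $V^\perp$ is independent of the Gaussian variable $\xi$. Define

$$\xi_*=\sup\{z:\max(V^\perp+zf)<\theta\}.$$

This is a function of $V^\perp$. If the neuron is ready, then $\xi<\xi_*\le\xi+A$. Choose $z_0$ with $\mathbb P(|\xi|>z_0)\le\beta$. It follows that

$$\mathbb P(|\xi_*|\le z_0+A)\ge\mathbb P(\text{ready})-\beta.$$

When $\xi_*$ is finite, $V^\perp<\theta$ wherever $f=0$, and $V^\perp+\xi_*f$ touches $\theta$ inside $Q^*$. Since $0\le f\le1$, the event $E_+$ occurs for $\xi\in(\xi_*-\varepsilon,\xi_*)$, and $E_-$ occurs for $\xi\in(\xi_*,\xi_*+\varepsilon)$. Take for $c$ the minimum of the density of $\xi$ on $|z|\le z_0+A+1$. ∎

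**Lemma 2.** *For every $M\ge1$ there is a finite family $\mathcal Q$ of intervals such that, for all $A,\pi_0>0$, the following holds with some $c>0$. Take any finite group of neurons with arbitrary pasts and currents. Suppose that for each $Q\in\mathcal Q$ the group average of the probability of being $(Q,A)$-ready is at least $\pi_0$. Then*

$$\int_0^\delta\big|\bar P^{hv}(t)-\bar P^0(t)\big|\,dt\ge ch$$

*whenever $0<h\le1$, $\|v\|_{BV}\le M$ and $\|v\|\ge1/M$.*

*Proof.* Let $U$ be the potential generated by $v$. Then $U'=v-U$ and $\|U'\|_{BV}\le C$. For $0<\kappa\le1$, let $U_\kappa$ be $U$ clipped to $[-\kappa,\kappa]$. Integration by parts gives

$$\|U_\kappa'\|^2=\int U_\kappa'U'\le\kappa\|U'\|_{BV}.$$

The current $v_\kappa=U_\kappa'+U_\kappa$, which generates $U_\kappa$, thus satisfies

$$\|v_\kappa\|\le C\sqrt\kappa.\tag{A3}$$

If $\|U\|_\infty\le1$, the choice $\kappa=\|U\|_\infty$ gives $v_\kappa=v$. Hence $\|U\|_\infty\ge4u_0$ for some $u_0\in(0,1/4]$ depending only on $M$ and $\delta$.

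Divide $[0,\delta]$ into equal cells of length $\ell$, and let $\mathcal Q$ consist of the interior cells. Since $U$ is uniformly Lipschitz, we can fix $\ell$ so that $U$ has one sign and $|U|\ge2u_0$ on some four consecutive cells. Let $Q$ be the second of these. Then $Q^*\subset[0,\delta-\ell]$.

Take $\kappa\le u_0$, and put $\tilde U=U-U_\kappa$, $S=S^0$ and $S'=S^{h(v-v_\kappa)}$. Define the test function

$$\varphi=\chi\,U_\kappa/\kappa,\qquad\chi(t)=\min\{1,(\delta-t)/\ell\},$$

with $\varphi(\infty)=\chi(\infty)=0$. It is the same for all neurons. We claim that on every path

$$\varphi(S')\ge\varphi(S).\tag{A4}$$

If $S'<S$, then $\tilde U(S')>0$, so $\varphi(S')=\chi(S')\ge\chi(S)\ge\varphi(S)$. If $S<S'$, then $\tilde U(S)<0$, so $\varphi(S)=-\chi(S)\le-\chi(S')\le\varphi(S')$. This proves (A4).

On $Q^*$ we have $|h\tilde U|\ge\varepsilon:=hu_0$. There are two cases.

- If $U>0$ on $Q^*$, then on $E_+$ we have $S=\infty$ and $S'\le\delta-\ell$. Thus $\varphi(S')-\varphi(S)=1$.
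- If $U<0$ on $Q^*$, then on $E_-$ we have $S\in Q^*$, $\varphi(S)=-1$ and $S'\notin Q^*$. Either $S'=\infty$ or $\tilde U(S')>0$. Thus $\varphi(S')-\varphi(S)\ge1$.

By (A4) and Lemma 1 with $\beta=\pi_0/2$, the group average of $\mathbb E[\varphi(S')-\varphi(S)]$ is at least $c_1h$, where $c_1$ does not depend on $\kappa$. By (A1) and (A3), replacing $S'$ by $S^{hv}$ changes this average by at most $Ch\sqrt\kappa$. Fix $\kappa$ so that $C\sqrt\kappa\le c_1/2$. Since $\varphi(\delta)=0$,

$$\frac{c_1h}2\le-\int_0^\delta\varphi'(t)\big(\bar P^{hv}(t)-\bar P^0(t)\big)\,dt.$$

The bound $|\varphi'|\le C/\kappa$ completes the proof. ∎

## Appendix B. Covariance due to the first echo

We prove Theorem 1. Readiness in $W_0=(0,\delta]$ will refer to $Q=[\delta/12,\delta/6]$. Readiness in $W_1=(d,d+\delta]$ will refer to $Q=d+[5\delta/6,11\delta/12]$. By (3), each readiness event has probability at least $3/4$. We use Lemma 1 with $\beta=1/4$.

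Let $n_i$ be the counts in the theorem and put $\Phi=\sum_i\lambda_in_i$. Let $S_j$ be the spike time of neuron $j$ in $W_0$, and set $X_j=\mathbf 1\{S_j<\infty\}$ and $p_j=\mathbb E[X_j\mid\mathcal F_0]$. By conditional independence, the variables $X_j-p_j$ are centred and orthogonal, with variance at most $1/4$. Bessel's inequality gives

$$
\operatorname{Var}\Phi\ge4\sum_j\Big(\sum_i\lambda_ie_{ij}\Big)^2,\qquad e_{ij}=\mathbb E[n_i(X_j-p_j)].\tag{B1}
$$

Fix $i\ne j$ and condition on $\mathcal F_0$. Up to time $d$, neuron $i$ depends only on its own noise. In $W_1$ it depends also on the spike times $S_l$, but on no later spikes of other neurons. Let $y(s)$ be the probability that $i$ fires in $W_1$ when $S_j$ is set to $s$. Independence gives

$$
\mathbb E[n_i(X_j-p_j)\mid\mathcal F_0]=(1-p_j)\,\mathbb E[y(S_j)-y(\infty)\mid\mathcal F_0].\tag{B2}
$$

A spike of $j$ at time $s\in W_0$ adds to $V_i$ a function that vanishes until time $d$ and has the sign of $J_{ij}$. Therefore $y(s)-y(\infty)$, and with it $e_{ij}$, has this sign or is zero.

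Suppose now that $F_{ij}\ne0$ and $s\le\delta/4$. The spike arrives by time $d+\delta/2$, so the added potential has modulus at least $c|J_{ij}|$ on $Q^*=d+[3\delta/4,\delta]$. Let $\pi_i$ be the probability that $i$ is ready in $W_1$ when $S_j=\infty$. Let $\pi_j$ be the probability that $j$ is ready in $W_0$. Applying Lemma 1 to each neuron, and averaging over the history of $i$, gives

$$|y(s)-y(\infty)|\ge c|J_{ij}|(\pi_i-\beta)_+,\qquad\mathbb P(S_j\le\delta/4\mid\mathcal F_0)\ge c(\pi_j-\beta)_+.$$

Let $\pi$ be the conditional probability that both neurons are ready in their windows. Then $\pi\le\pi_j$ and $\pi\le(1-p_j)\pi_i$. The modulus of (B2) is therefore at least $c|J_{ij}|(\pi-\beta)_+^2$. Since $\mathbb E\pi\ge1/2$, Jensen's inequality gives $|e_{ij}|\ge c|F_{ij}|$.

Only spikes in $(0,d+\delta]$ contribute to $e_{jj}$, so $|e_{jj}|\le C$ uniformly in $T$. By Dale's law, the other entries of column $j$ have a common sign. Hence

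$$\Big|\sum_i\lambda_ie_{ij}\Big|\ge c\,|(F^T\lambda)_j|-C\lambda_j.$$

With $(x-y)_+^2\ge x^2/2-y^2$, inequality (B1) yields

$$\operatorname{Var}\Phi\ge c|F^T\lambda|^2-C|\lambda|^2.\tag{B3}$$

Finally condition on $\mathcal F_d$. Let $q_i$ and $\pi_i'$ be the conditional probabilities that $i$ fires in $W_1$ and that it is ready there. The neurons are independent, $1-q_i\ge\pi'_i$, and $q_i\ge c(\pi'_i-\beta)_+$ by Lemma 1. Thus

$$\operatorname{Var}\Phi\ge\sum_i\lambda_i^2\,\mathbb E[q_i(1-q_i)]\ge c|\lambda|^2.$$

A convex combination of this inequality with (B3) proves (4). ∎

## Appendix C. Distance to threshold in the asynchronous state

Assume (6), and let $y_j(t)=\int_{-\infty}^te^{-(t-s)}x_j(s)\,ds$. For $i\in a$ decompose the potential as

$$V_i=Y_a+Z_i,\qquad Y_a(t)=\mu_a(t)+L\sum_bw_{ab}\,\bar y_b(t-d).$$

The remainder $Z_i$ consists of a stationary Ornstein–Uhlenbeck process, bounded drive and reset terms, and $(\tilde Jy)_i(t-d)$.

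Refractoriness bounds $y_j$ and $y_j'$ uniformly. On a bounded interval $W$ we have $\sup_Wf^2\le C\int_W(f^2+f'^2)$. Applying this to each $(\tilde Jy)_i$ and using $\|\tilde J\|_{\rm op}\le C$ gives

$$\frac1N\sum_i\mathbb E\sup_WZ_i^2\le C.\tag{C1}$$

**Lemma 3.** *Let the states be asynchronous on $[-\tau_r,T]$, and let population $a$ be active. For every sufficiently small $\delta$ there is $\pi_0>0$ with the following property. For each window $[kd,kd+\delta]\subset[0,T]$ and each $Q$ in it, the population average of $\mathbb P\big((Q,A)\text{-ready}\mid\mathcal F_{kd}\big)$ is at least $\pi_0$, except with probability at most $C_Q/A^2+o(1)$.*

*Proof.* Choose $\delta$ and $\pi_0$ so that $(\tau_r+\delta)\max r_a\le1-4\pi_0$. By (7), with probability tending to one:

- a fraction at least $3\pi_0$ of the population is silent on $(kd-\tau_r,kd+\delta]$;
- a fraction at least $c_Q>0$ fires in $Q$.

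Call a neuron exceptional if $\sup|Z_i|>A/2$ on the window. By (C1), the exceptional fraction is below $\min(\pi_0,c_Q)$, except with probability at most $C_Q/A^2$.

When all three statements hold, some non-exceptional neuron fires in $Q$, so $\max_QY_a\ge\theta-A/2$. Every silent non-exceptional neuron is then ready, and these form a fraction at least $2\pi_0$. By Markov's inequality, this event has conditional probability at least $1/2$ given $\mathcal F_{kd}$, except with probability at most twice that of its complement. ∎

## Appendix D. Growth of successive echoes

Suppose that Theorem 2 fails. We may pass to subsequences. We write $O_P$ and $o_P$ for orders in probability.

**Choice of scales.** If $K/N$ is bounded below along a subsequence, take $m=1$. Otherwise $K=o(N)$, and we take the least $m$ with $K^m\ge N$. In both cases we may assume that $m$ is constant, and

$$md<T,\qquad L^m\ge c\sqrt N,\qquad L^m=o(N).$$

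Fix $\delta\le\min(d,\tau_r,T-md)$ small enough for Lemma 3. By (7) and bounded convergence,

$$\epsilon_N=\sum_a\mathbb E\int_0^T\Big|\bar n_a(0,t]-\int_0^tr_a\Big|\,dt\longrightarrow0.$$

Choose $\eta\to0$ so slowly that $\epsilon_N=o(\eta)$ and $L^m/N=o(\eta)$. Put $h_k=\eta L^{k-m}$. Then

$$h_0\sqrt N\to0,\qquad Nh_0\to\infty,\qquad h_m=\eta.\tag{D1}$$

Take a second copy of the network, marked by primes, with the same history up to time $0$. One of its populations receives the additional current $h_0$ on $(0,d]$. In case (ii) we choose the population named in the theorem.

This current is a shift of the Brownian motions. By (A1), the laws of the two copies differ in total variation by at most $h_0\sqrt{Nd}/\sigma\to0$. Define

$$R_a(t)=\bar n_a'(0,t]-\bar n_a(0,t].$$

Both copies are within $o_P(\eta)$ of the same deterministic counts in $L^1[0,T]$. Under every coupling, therefore,

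$$\sum_a\int_0^T|R_a(t)|\,dt=o_P(h_m).\tag{D2}$$

We construct a coupling that contradicts (D2).

**The coupling.** Block $k$ is the interval $(kd,(k+1)d]$. Let $\mathcal G_k$ be the history of both copies up to time $kd$. It determines the difference $u_i$ of their currents on block $k$.

Within the block, a neuron is determined by its state at $kd$ and its driving path $\int_{kd}^t(I_i\,ds+\sigma\,dB_i)$. We couple the two driving paths maximally, independently for each $i$. Given the first path, we use it in the second copy with probability $\min(1,\rho_{u_i})$. Otherwise we draw a path from the law with density proportional to $(\rho_{u_i}-1)_+$, and we mark neuron $i$. The second copy then has the correct law.

Let $D_k$ be the set of neurons marked up to block $k$, with $D_{-1}=\emptyset$. Unmarked neurons have identical potentials and spikes in the two copies.

On block $0$, $u_i$ equals $h_0$ or $0$. For $k\ge1$, write $\Delta x_j=x_j'-x_j$. Then

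$$u_i(t)=\sum_{j\in D_{k-1}}J_{ij}\,\Delta x_j(t-d),\qquad\|u_i\|_{BV}\le C\sum_{j\in D_{k-1}}|J_{ij}|,\tag{D3}$$

because each $x_j$ has uniformly bounded $BV$ norm on a block. By (A1), neuron $i$ is marked with conditional probability at most $\|u_i\|/\sigma$. Induction with the row sums in (6) gives

$$\mathbb P(i\in D_k)\le Ch_k.\tag{D4}$$

We also need this bound conditionally on the entire first copy, whose $\sigma$-field we call $\mathcal H$. Let $\Omega\in\mathcal H$ be the event that all Brownian increments within blocks $0,\dots,m$ have modulus at most $\log N$. Its probability tends to one.

On $\Omega$, integration by parts gives $|\int u_i\,dB_i|\le\|u_i\|_{BV}\log N$. Given $\mathcal H$ and $\mathcal G_k$, the marking probability is thus

$$(1-\rho_{u_i})_+\le\min(1,|\log\rho_{u_i}|)\le C\|u_i\|_{BV}\log N.$$

The same induction yields

$$\mathbb P(i\in D_k\mid\mathcal H)\le C(\log N)^{k+1}h_k\quad\text{on }\Omega.\tag{D5}$$

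**Reduction to the common current.** For $k\ge1$ and $i\in a$, split $u_i=u_a+\tilde u_i$, where

$$u_a(t)=L\sum_bw_{ab}\,\Delta\bar x_b(t-d),\qquad\tilde u_i(t)=\sum_j\tilde J_{ij}\,\Delta x_j(t-d).$$

For $k=0$, let $u_a$ be the added current and put $\tilde u_i=0$. By (D4) and (6), on block $k$,

$$\|u_a\|_{BV}=O_P(h_k),\qquad\frac1N\sum_i\|\tilde u_i\|^2\le\frac{C|D_{k-1}|}N=o_P(h_k).\tag{D6}$$

Let $P_i^u(t)$ and $\Gamma_{i,t}$ be the quantities of Appendix A for neuron $i$ of the first copy, in the window starting at $kd$. For fixed $u$ they are $\mathcal H$-measurable.

**Lemma 4.** *For $0\le k\le m$ and every population $a$,*

$$\int_0^\delta\Big|R_a(kd+t)-\big(\bar P_a^{\,u_a}(t)-\bar P_a^{\,0}(t)\big)\Big|\,dt=o_P(h_k).$$

*Proof.* All bounds below are uniform in $t\in[0,\delta]$. Including or omitting the neurons of $D_{k-1}$ changes any average of bounded quantities by $O(|D_{k-1}|/N)=o_P(h_k)$.

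For the other neurons, the count differences are independent given $\mathcal G_k$. They have means $P_i^{u_i}(t)-P_i^0(t)$, have modulus at most one, and vanish outside $D_k$. Their average deviates from its conditional mean by at most $C\sqrt{h_k/N}$ in $L^2$. This is $o(h_k)$ by (D1).

It remains to replace $u_i$ by $u_a$. By (A2),

$$P_i^{u_i}(t)-P_i^{u_a}(t)=\langle\Gamma_{i,t},\tilde u_i\rangle+O(\|u_a\|^2+\|\tilde u_i\|^2).$$

The averaged remainder is $o_P(h_k)$, by (D6) and $h_k\le\eta\to0$.

For the linear term put $H_j=\sum_{i\in a}\tilde J_{ij}\Gamma_{i,t}$. These functions are $\mathcal H$-measurable, and $\sum_j\|H_j\|^2\le CN$ by (6) and (A2). Moreover,

$$\Big|\frac1{N_a}\sum_{i\in a}\langle\Gamma_{i,t},\tilde u_i\rangle\Big|\le\frac CN\sum_{j\in D_{k-1}}\|H_j\|.$$

By (D5) and the Cauchy–Schwarz inequality, the conditional expectation of the right side given $\mathcal H$ is at most $C(\log N)^kh_k/L$ on $\Omega$. This is $o(h_k)$, because $L$ is at least a positive power of $N$. Integration over $t$ and Markov's inequality finish the proof. ∎

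**Proof of Theorem 2.** Call a sequence of nonnegative random variables *nondegenerate* if its reciprocal is $O_P(1)$. For $t\in[0,\delta]$ set

$$v_a^k(t)=u_a(kd+t)/h_k,\qquad R_a^k(t)=R_a(kd+t)/h_k.$$

We first treat case (i), by two implications.

*From current to spikes: if $\max_a\|v_a^k\|$ is nondegenerate, so is $\sum_a\|R_a^k\|_{L^1}$.*

Fix an error probability. By the assumption and (D6), there is $M$ such that, up to this error, some $a$ satisfies $\|v_a^k\|_{BV}\le M$ and $\|v_a^k\|\ge1/M$. Lemma 2 provides a finite family $\mathcal Q$. By Lemma 3 we can then choose $A$ so that, up to the same error, the readiness hypothesis of Lemma 2 holds for all populations and all $Q\in\mathcal Q$.

Apply Lemma 2 conditionally on $\mathcal G_k$, with $h=h_k$. Together with Lemma 4 it gives $\|R_a^k\|_{L^1}\ge c-o_P(1)$ outside the error events.

*From spikes to the next current: if $\sum_a\|R_a^k\|_{L^1}$ is nondegenerate and $k<m$, so is $\max_a\|v_a^{k+1}\|$.*

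Integrating (2) gives

$$\tau_s\Delta\bar x_b(t)+\int_0^t\Delta\bar x_b=R_b(t).$$

The part of the integral before $kd$ is $O(|D_{k-1}|/N)=o_P(h_k)$. Since $h_{k+1}=Lh_k$, we obtain, uniformly on $[0,\delta]$,

$$\tau_s\,v_a^{k+1}(t)+\int_0^tv_a^{k+1}=\sum_bw_{ab}R_b^k(t)+o_P(1).\tag{D7}$$

The $L^1$ norm of the left side is at most $C\|v_a^{k+1}\|$. The implication follows because $w$ is invertible.

For the perturbed population, $v_a^0=1$. By induction, $\sum_a\|R_a^m\|_{L^1}$ is nondegenerate. This contradicts (D2).

In case (ii) we have $m=1$, and we use the first implication only for the perturbed population $a$, which is active. It shows that $\|R_a^0\|_{L^1}$ is nondegenerate, while $R_b^0=0$ for $b\ne a$. Since $w_{aa}\ne0$, equation (D7) makes $\|v_a^1\|$ nondegenerate, and hence also $\|R_a^1\|_{L^1}$. This again contradicts (D2). ∎

**Proof of Proposition 3.** Reveal the noise block by block, and within each block neuron by neuron. Changing the noise of one neuron in one block affects no other neuron during that block. Mark that neuron, and continue the two copies with the coupling above.

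By (D3) and the column sums in (6), the expected number of marked neurons grows by a factor at most $CL$ per block. Each of the $(k+1)N$ increments of the Doob martingale of $\bar n_a(0,t]$ is therefore at most $CL^k/N$ in modulus. Summing their squares gives the claim. ∎

## Appendix E. Stationary states and random connectivity

**Proof of Corollary 4.** We have $c_a(T)=\operatorname{Var}\bar n_a(0,T]-O(1/N)$. If the conclusion fails, there are $T_l\to0$ and $N_l\to\infty$ along which

$$\operatorname{Var}\bar n_a(0,T_l]\le(T_l/l)^2\quad\text{for all }a.$$

We may assume that the mean rates converge to $r_a\in[0,1/\tau_r]$.

Any interval of length $t$ consists of at most $t/T_l$ intervals of length $T_l$ and a shorter remainder. By stationarity, the first part contributes a standard deviation of at most $t/l$, and the remainder has mean count at most $T_l/\tau_r$. The subsequence is therefore asynchronous on every bounded interval, with constant rates $r_a$.

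It follows that $\bar y_b(t)\to r_b$ in probability. These functions are uniformly Lipschitz, so $Y_a/L\to(\nu+wr)_a$ in probability, uniformly on bounded intervals.

If this limit is negative, (C1) shows that all but a vanishing fraction of the population stays below threshold, and $r_a=0$. If it is positive, all but a vanishing fraction stays above threshold and fires once in $(0,\tau_r]$, so $r_a=1/\tau_r$. Thus $r$ solves (8), and either hypothesis contradicts Theorem 2. ∎

**The three architectures.** Write $r_{\max}=1/\tau_r$.

For one inhibitory population, $\nu+wr$ is positive at $r=0$ and negative at $r=r_{\max}$. This excludes both endpoints.

In the second network, $r_i=0$ gives the inhibitory population a positive input, which contradicts (8). For small $\nu$, the value $r_i=r_{\max}$ forces $r_e=0$, and the input to the inhibitory population is then negative, again a contradiction. Hence $r_i$ is interior and equals $(\nu_i+w_{ie}r_e)/w_{ii}$. The input to the excitatory population becomes

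$$\nu_e-\frac{w_{ei}\nu_i}{w_{ii}}-\Big(\frac{w_{ei}w_{ie}}{w_{ii}}-w_{ee}\Big)r_e.$$

This is positive at $r_e=0$ and, for small $\nu$, negative at $r_e=r_{\max}$. So $r_e$ is interior as well. The stated inequalities also give $\det w>0$.

In the third network both populations have the same input. It is positive if $r_i=0$ and negative if $r_i=r_{\max}$. Hence $r_i$ is interior, and hypothesis (ii) holds.

**Random graphs.** Let a neuron of $a$ receive $K_{ab}$ inputs from $b$, either exactly or on average with independent connections. Assume $cK\le K_{ab}\le\min(CK,N_b/2)$ and $K\ge N^\alpha$. Give each synapse the weight $Lw_{ab}/K_{ab}$. The bounds on row and column sums in (6) follow from Chernoff's inequality.

For the operator norm we use the following result [20, Corollary 3.12 and Remark 3.13, applied to the symmetric dilation]. Let an $N\times N$ matrix $X$ have independent centred entries bounded by $s_*$, with variances summing to at most $s^2$ in each row and column. Then

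$$\mathbb P(\|X\|_{\rm op}\ge Cs+t)\le2Ne^{-t^2/(Cs_*^2)}.$$

For independent connections, $s=O(1)$ and $s_*=O(K^{-1/2})$. Hence $\mathbb E(\|\tilde J\|_{\rm op}-C)_+\to0$.

A graph with fixed in-degree can be turned into one with independent connections. In each row of each block, draw an independent binomial degree, and add or delete edges uniformly at random to reach it. The conditional mean of the resulting centred block is $1-o(1)$ times the original centred block. Jensen's inequality transfers the norm bound to fixed in-degree.
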